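\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dive}{div}
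\DeclareMathOperator{\dist}{dist}

\title[On the deterministic nature of first order MFGs]{On the deterministic nature of first order mean field games with local couplings or density constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study variational first order mean field games on the flat torus, in any dimension, with a smooth uniformly convex Lagrangian of quadratic growth and a convex superlinear congestion energy. Density constraints and vacuum are allowed. We prove that, in equilibrium, the state of a player at any fixed intermediate time almost surely determines the whole trajectory. The equilibrium is moreover unique and non-randomized in two cases: when the Lagrangian is $\frac12|\alpha|^2+V(x)$ and the initial distribution has finite entropy, and when the initial distribution has finite Fisher information and finite congestion energy. In both cases, the distributed open-loop Nash strategies of $N$-player games with a slowly shrinking interaction range converge strongly to the equilibrium flow. We also obtain uniqueness in Brenier's multiphase incompressible model on the torus when the initial entropy is finite.
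\end{abstract}

\maketitle

{\small \noindent {\bf AMS-Subject Classification:} 49N80, 49Q22, 35Q49, 91A16, 94A17.}

\section{Introduction}

This article asks whether the players of a deterministic Mean Field Game (MFG) with local interactions need to randomize. MFGs were proposed by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe differential games with many small players. In the absence of noise, an equilibrium is usually constructed as a probability measure on trajectories. Such a \emph{Lagrangian equilibrium} may assign several trajectories to the same initial state. When it does not, we call it \emph{pure}.

For couplings that are smooth in the state variable, the picture is given by Fischer and Silva \cite{FS}. They study $N$-player games in \emph{distributed open-loop strategies}, where each player knows only his or her own random initial position, and show that symmetric Nash equilibria accumulate at Lagrangian equilibria. If the costs are bounded in $C^2$ and the initial distribution is absolutely continuous, then almost every point is the origin of a single optimal trajectory. Equilibria are therefore pure, the continuity equation of the MFG system has a unique solution, and the strategies themselves converge along subsequences \cite[Section 4]{FS}. See Lam and M\'esz\'aros \cite{LM} for recent work on distributed equilibria, and Bressan and Nguyen \cite{BN} for a deterministic game whose only solution is randomized.

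Congestion is more often modelled by a local coupling $f(\rho(x,t))$, or by a constraint $\rho\le\bar\rho$ on the density. Weak solutions of these problems were constructed by Cardaliaguet \cite{C15}, Cardaliaguet and Graber \cite{CG}, and Cardaliaguet, M\'esz\'aros and Santambrogio \cite{CMS}; see also \cite{BCS}. The running cost is now defined only almost everywhere, and the argument above is not available. Trajectories are obtained from the superposition principle, which gives neither uniqueness nor purity. A flow is known to exist when the solution is classical, as in the works of Mu\~noz \cite{Mu} and Porretta \cite{Po} on positive densities, and in dimension one, where Cardaliaguet, Mu\~noz and Porretta \cite{CMP} analyze the free boundary. In general dimension, Graber and M\'esz\'aros \cite{GM} prove Sobolev estimates for the velocity. These are weighted by the density and degenerate at vacuum, so the theory of DiPerna and Lions \cite{DL} and Ambrosio \cite{Am} does not apply directly. To our knowledge, existence and uniqueness of an equilibrium flow have remained open for weak solutions in dimension $d\ge2$.

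We answer this question on the flat torus, for uniformly convex $C^2$ Lagrangians of quadratic growth and any convex superlinear congestion energy. Players may carry a type, such as a destination, which is part of their state. Our main result, Theorem \ref{main}, has two parts. First, whatever the initial distribution $m_0$, the state at any fixed time $t\in(0,T)$ almost surely determines the trajectory. Second, the same is true at $t=0$ if the Lagrangian is $\frac12|\alpha|^2+V(x)$ and $m_0$ has finite entropy, or, for a general Lagrangian, if $m_0$ has finite Fisher information and finite congestion energy. In these two cases the Lagrangian equilibrium is pure and unique, even if the congestion energy is not strictly convex. The terminal distribution may also be prescribed, so the result is an analogue of Brenier's theorem \cite{B91} for congested transport.

Under the same assumptions, we recover the two other conclusions of \cite{FS} mentioned above. Theorem \ref{convergence} gives strong convergence of the Nash strategies, symmetric or not, of $N$-player games whose interaction range shrinks slowly enough. This includes the limit in which a penalty becomes a density constraint. For games with non-degenerate noise, the passage to a local coupling was studied in \cite{C17}. Theorem \ref{flow} shows that the continuity equation is well posed among solutions dominated by the equilibrium density. Finally, incompressibility is a particular congestion energy, and Corollary \ref{euler} draws the consequences for Brenier's variational models of ideal fluids \cite{B89,B97,B99}.

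The proof measures branching by conditional Shannon entropy. We perturb the equilibrium by Gaussian noise and replace the velocities found at each point by their average. This saves action when nearby players move differently, and minimality bounds the saving. Proposition \ref{criterion} converts this bound into conservation of information. Several ingredients come from earlier work. Time-dependent translations were used as competitors by Brenier \cite{B99}, and then in \cite{CMS,GM}. Proposition \ref{criterion} plays the role of the commutator lemma of \cite{DL}, but it makes no assumption on the density. The heat flow perturbation used at $t=0$ goes back to Daneri and Savar\'e \cite{DS}. Lavenant \cite{La} and Baradat and Monsaingeon \cite{BM} used such perturbations to prove convexity of the entropy for multiphase flows, and our computation follows \cite{BM}. We apply it to an arbitrary partition of the trajectories. The idea that entropy inequalities prevent branching appears, for optimal transport without interaction, in Rajala and Sturm \cite{RS}. Their argument uses the optimality of each part of an optimal plan, which fails under congestion.

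Section \ref{sec_game} describes the games and the assumptions. Purity and uniqueness are proved in Section \ref{sec_pure}, and convergence of Nash equilibria in Section \ref{sec_conv}. Section \ref{sec_pde} deals with the PDE system and with incompressible flows.

\section{The $N$-player game and its limit}\label{sec_game}

Let $\TT^d=\RR^d/\mathbb Z^d$ and $T>0$, and let $\Gamma:=C([0,T];\TT^d)$ carry the uniform distance $d_\infty$. The state of a player is a point $(a,x)\in\XX:=[0,1]\times\TT^d$, made of a fixed type $a$ and a position $x$. The initial distribution is $m_0\in\PP(\XX)$. We denote its marginals by $\lambda$ and $\rho_0$, and its disintegration with respect to $\lambda$ by $(m_0^a)$. The usual single population model corresponds to a Dirac mass $\lambda$.

Let $p_s$ be the heat kernel of $\TT^d$ and $P_s\mu:=p_s*\mu$, with $P_0$ the identity. Thus $P_s\Law(\xi)=\Law(\xi+\sqrt{2s}Z)$ if $Z$ is a standard Gaussian vector independent of $\xi$. On $\XX$, the operators $P_s$, $\nabla$ and $\dive$ act on $x$ only. For $\mu\in\PP(\XX)$ with first marginal $\lambda$, the entropy and the Fisher information are
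\[
\Ent(\mu):=\iint\mu^a\log\mu^a\dd x\dd\lambda(a),\qquad
\I(\mu):=4\iint|\nabla\sqrt{\mu^a}|^2\dd x\dd\lambda(a).
\]
They are $+\infty$ when the densities or derivatives involved do not exist. The entropy is non-negative and narrowly lower semicontinuous, and $\I(P_s\mu)\le\I(\mu)$.

The data are a Lagrangian $L$, a congestion function $F$ and a terminal cost $g$. Our standing assumption is the following.

\medskip\noindent
{\bf(A1)} (i) $L\in C^2(\RR^d\times\TT^d)$ is non-negative and, for some $c_L,C_L>0$,
\[
c_LI_d\le\partial^2_{\alpha\alpha}L\le C_LI_d,\qquad
|\partial^2_{\alpha x}L|\le C_L(1+|\alpha|),\qquad
|\partial^2_{xx}L|\le C_L(1+|\alpha|^2).
\]
(ii) $F:\RR\to[0,+\infty]$ is proper, convex and lower semicontinuous, $F=+\infty$ on $(-\infty,0)$, and $F(r)/r\to+\infty$ as $r\to+\infty$.\\
(iii) $g:\XX\to\RR$ is continuous.
\medskip

By (i), $|\partial_\alpha L|\le C(1+|\alpha|)$, $L+|\partial_xL|\le C(1+|\alpha|^2)$ and $L\ge\frac{c_L}{4}|\alpha|^2-C$. For $\rho\in\PP(\TT^d)$, set $\F(\rho):=\int F(\rho(x))\dd x$ if $\rho$ is absolutely continuous, and $\F(\rho):=+\infty$ otherwise. Jensen's inequality gives
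\begin{equation}\label{jensen}
\F(P_s\rho)\le\F(\rho)\qquad\forall\,s\ge0.
\end{equation}
We also recall the classical dual formula, in which $F^*$ is the convex conjugate:
\begin{equation}\label{dual}
\F(\rho)=\sup_{\phi\in C(\TT^d)}\Big\{\int\phi\dd\rho-\int F^*(\phi)\dd x\Big\}.
\end{equation}
Examples are $F(r)=r^q/q$ with $q>1$, $F(r)=r\log r-r+1$, and the convex indicator functions of $[0,\bar\rho]$ and of $\{1\}$.

We write $(A,X)$ for the canonical variables on $[0,1]\times\Gamma$, and $\EE_m$, or simply $\EE$, for the expectation under a measure $m$. As in \cite{FS}, the set of \emph{randomized distributed open-loop strategies} is
\[
\A_{rel}:=\Big\{m\in\PP([0,1]\times\Gamma)\;\Big|\;\Law_m(A,X_0)=m_0,\ \ \EE_m\int_0^T|\dot X_t|^2\dd t<\infty\Big\}.
\]
Its elements will also be called \emph{plans}. Given a plan $m$, we put $m_t:=\Law_m(A,X_t)$ and $\rho(t):=\Law_m(X_t)$. The plan is \emph{pure} if there is a Borel map $\XX\ni(a,x)\mapsto\gamma^{a,x}\in\Gamma$ such that $X=\gamma^{A,X_0}$ almost surely. We set
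\[
\K(m):=\EE_m\Big[\int_0^TL(\dot X_t,X_t)\dd t+g(A,X_T)\Big].
\]

The $N$-player game depends on an interaction range $\eps_N\in(0,1]$ and a stiffness $\kappa_N>0$. Define
\[
F_N(r):=\min_{r'\in\RR}\Big\{F(r')+\frac{\kappa_N}{2}|r-r'|^2\Big\},\qquad
f^N(\cdot,\mu):=P_{\eps_N^2}\big[F_N'(P_{\eps_N^2}\mu)\big].
\]
The function $F_N$ is convex, $0\le F_N\le F$, and $F_N'$ is $\kappa_N$-Lipschitz. For the density constraint, $F_N'(r)=\kappa_N(r-\bar\rho)_+$ when $r\ge0$. Given $m^1,\dots,m^N\in\A_{rel}$, let $(A^j,X^j)$ be independent with laws $m^j$. Player $i$ pays
\[
J^N(m^i;(m^j)_{j\ne i}):=\K(m^i)+\EE\int_0^Tf^N(X^i_t,\mu^{N,i}_t)\dd t,\qquad
\mu^{N,i}_t:=\frac1{N-1}\sum_{j\ne i}\delta_{X^j_t}.
\]

\begin{definition}
Let $\eta\ge0$. A profile $(m^1,\dots,m^N)\in\A_{rel}^N$ is an \emph{$\eta$-Nash equilibrium} if
$J^N(m^i;(m^j)_{j\ne i})\le J^N(m;(m^j)_{j\ne i})+\eta$ for all $m\in\A_{rel}$ and all $i$.
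\end{definition}

For fixed $N$ the coupling is bounded and continuous, so exact equilibria can be obtained by the fixed point argument of \cite[Proposition 2.1]{FS}. To describe the limit, define
\[
\E(m):=\int_0^T\big[\EE_mL(\dot X_t,X_t)+\F(\rho(t))\big]\dd t,\qquad
\J(m):=\E(m)+\int g\dd m_T.
\]
We assume throughout that $\E$ is finite at some plan. This holds if $\F(\rho_0)<\infty$, since the players can stay at rest.

\begin{definition}\label{def_eq}
A \emph{Lagrangian MFG equilibrium} is a minimizer of $\J$ on $\A_{rel}$. A plan $m$ is \emph{minimal} if $\E(m)<\infty$ and $\E(m)\le\E(m')$ for every plan $m'$ with $m'_T=m_T$.
\end{definition}

Every equilibrium is a minimal plan. Equilibria exist by the direct method: the action is lower semicontinuous on $\Gamma$ with compact sublevel sets, and $\F$ is lower semicontinuous by \eqref{dual}.

\begin{remark}
Definition \ref{def_eq} is the usual variational formulation, see \cite{BCS,CMS}. Suppose that $F(r)=r^q/q$. By convexity, a plan $m$ of finite energy, with density $\rho$, is an equilibrium if and only if it minimizes
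\[
m'\mapsto\K(m')+\EE_{m'}\int_0^T\rho(X_t,t)^{q-1}\dd t
\]
among plans of finite energy. This is the analogue of the condition in \cite[Proposition 3.1(iii)]{FS}.
\end{remark}

For the results that involve the initial time, we need one more assumption.

\medskip\noindent
{\bf(A2)} At least one of the following conditions holds:\\
(i) $L(\alpha,x)=\frac12|\alpha|^2+V(x)$ and $\Ent(m_0)<\infty$;\\
(ii) $\I(m_0)<\infty$ and $\F(\rho_0)<\infty$.
\medskip

Neither condition requires $m_0$ to be positive. The entropy is finite for every bounded density.

\section{Purity and uniqueness of the mean field game equilibrium}\label{sec_pure}

In this section $(A,X)$ has law $m\in\A_{rel}$, and $Z$ is an independent standard Gaussian vector in $\RR^d$. For $s>0$ and a.e.\ $t$, set
\[
Y_{t,s}:=X_t+\sqrt{2s}Z\in\TT^d,\qquad
D(t,s):=\EE\,\big|\dot X_t-\EE[\dot X_t\,|\,A,Y_{t,s}]\big|^2.
\]
Thus $D(t,s)$ is the variance of the velocity among players of the same type whose positions are known up to an error of order $\sqrt s$.

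\subsection{A criterion for the absence of branching}

A \emph{label} is a Borel function $\theta$ of $(A,X)$ with values in a finite set $\{1,\dots,n\}$. Its conditional Shannon entropy given a random variable $W$ is
\[
\hh(\theta\,|\,W):=-\EE\sum_{k=1}^n\mathbf P(\theta=k\,|\,W)\log\mathbf P(\theta=k\,|\,W)\in[0,\log n].
\]
It vanishes if and only if $\theta$ is almost surely a function of $W$. We put $h(t,s):=\hh(\theta\,|\,A,Y_{t,s})$. For every $t\in[0,T]$,
\begin{equation}\label{hlimit}
\lim_{s\downarrow0}h(t,s)=\hh(\theta\,|\,A,X_t).
\end{equation}
Indeed, $h(t,s)\ge\hh(\theta\,|\,A,X_t,Z)=\hh(\theta\,|\,A,X_t)$. For the other inequality, recall that $\hh(\theta\,|\,W)$ is the entropy of $\theta$ minus the relative entropy of $\Law(\theta,W)$ with respect to $\Law(\theta)\otimes\Law(W)$. Relative entropy is jointly lower semicontinuous for narrow convergence \cite[Lemma 9.4.3]{AGS}.

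Write $\EE_a$ for the conditional expectation given $A=a$. For $\lambda$-a.e.\ $a$ we have $\EE_a\int_0^T|\dot X_t|^2\dd t<\infty$. For such an $a$, which we omit from the notation, define
\begin{equation}\label{rw}
r^k(t,s,y):=\EE_a\big[\one_{\theta=k}\,p_s(y-X_t)\big],\qquad
w^k(t,s,y):=\EE_a\big[\one_{\theta=k}\,\dot X_t\,p_s(y-X_t)\big],
\end{equation}
and $r:=\sum_kr^k$. Values $k$ of conditional probability zero are discarded. For $s$ in a compact subset of $(0,\infty)$, each $r^k$ is bounded above and away from zero. It is smooth in $(s,y)$ and absolutely continuous in $t$, with $|\partial_tr^k|\le C\,\EE_a|\dot X_t|$, and
\begin{equation}\label{two_eq}
\partial_tr^k=-\dive w^k,\qquad \partial_sr^k=\Delta r^k.
\end{equation}
These facts justify the differentiations under the integral sign made below.

\begin{proposition}\label{criterion}
Let $m\in\A_{rel}$ and $0\le t_1<t_2\le T$. Suppose that, for some $C,s_0>0$,
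\begin{equation}\label{Dbound}
\int_{t_1}^{t_2}D(t,s)\dd t\le Cs\qquad\forall\,s\in(0,s_0).
\end{equation}
Then, for all $t,t'\in[t_1,t_2]$, $X_{t'}$ is almost surely a Borel function of $(A,X_t)$.
\end{proposition}

\begin{proof}
Fix a label $\theta$ and set $\ell^k:=\log(r^k/r)$. Then $h=\int h^a\dd\lambda(a)$, where
\[
h^a(t,s):=-\sum_k\int r^k\ell^k\dd y\in[0,\log n].
\]
Since $\sum_ke^{\ell^k}=1$, we have $\sum_kr^k\partial\ell^k=0$ for any first order derivative $\partial$. Together with \eqref{two_eq}, this gives
\begin{align*}
\partial_sh^a&=\sum_k\int\nabla r^k\cdot\nabla\ell^k\dd y=\sum_k\int r^k|\nabla\ell^k|^2\dd y=\EE_a|\nabla\ell^\theta(Y_{t,s})|^2,\\
\partial_th^a&=-\sum_k\int w^k\cdot\nabla\ell^k\dd y=-\EE_a\big[\dot X_t\cdot\nabla\ell^\theta(Y_{t,s})\big].
\end{align*}
The identity $\sum_kr^k\nabla\ell^k=0$ says that $\EE_a[\nabla\ell^\theta(Y_{t,s})\,|\,Y_{t,s}]=0$. We may therefore subtract $\EE_a[\dot X_t\,|\,Y_{t,s}]$ from $\dot X_t$ in the last expectation. Put $G(t,s):=\int\partial_sh^a(t,s)\dd\lambda(a)\ge0$. The Cauchy--Schwarz inequality and \eqref{Dbound} yield
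\[
|h(t',s)-h(t,s)|^2\le\int_{t_1}^{t_2}D(\tau,s)\dd\tau\int_{t_1}^{t_2}G(\tau,s)\dd\tau\le Cs\int_{t_1}^{t_2}G(\tau,s)\dd\tau.
\]
Since $0\le h^a\le\log n$, we have $\int_0^{s_0}G(\tau,s)\dd s\le\log n$ for every $\tau$. Hence
\[
\int_0^{s_0}|h(t',s)-h(t,s)|^2\,\frac{\mathrm{d}s}{s}\le CT\log n.
\]
By \eqref{hlimit}, $h(t',s)-h(t,s)$ has a limit as $s\downarrow0$. As $1/s$ is not integrable, this limit is zero. That is,
\[
\hh(\theta\,|\,A,X_t)=\hh(\theta\,|\,A,X_{t'})\qquad\text{for every label }\theta.
\]
Let $\theta$ record whether $X_{t'}$ belongs to a given Borel set $B$. The right-hand side vanishes, so the event $\{X_{t'}\in B\}$ belongs to $\sigma(A,X_t)$ up to a null set. Letting $B$ run over a countable basis of $\TT^d$ completes the proof.
\end{proof}

\subsection{Perturbations of a minimal plan}

We call $(\mu,v)$ an \emph{Eulerian pair} if $\mu:[0,T]\to\PP(\XX)$ is narrowly continuous, $v$ is a Borel $\RR^d$-valued field with $\iint|v|^2\dd\mu(t)\dd t<\infty$, and $\partial_t\mu+\dive(v\mu)=0$ in the sense of distributions. Its cost is
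\[
\B(\mu,v):=\int_0^T\Big[\int L(v,x)\dd\mu(t)+\F(\mu(t))\Big]\dd t,
\]
where $\F$ is evaluated at the spatial marginal. We use the superposition principle \cite[Theorem 8.2.1]{AGS}, after embedding $\XX$ in a Euclidean space. It states that every Eulerian pair has a \emph{lift}: a law for $(A,X)$ under which $(A,X_t)$ has law $\mu(t)$ for all $t$, and $X$ is absolutely continuous with $\dot X_t=v(A,X_t,t)$ for a.e.\ $t$. Consequently, if $m$ is minimal, then
\begin{equation}\label{compare}
\E(m)\le\B(\mu,v)\qquad\text{whenever }\mu(0)=m_0\text{ and }\mu(T)=m_T.
\end{equation}
Conversely, let $Y$ be a random path with $\EE\int_0^T|\dot Y_t|^2\dd t<\infty$. Then $\mu(t):=\Law(A,Y_t)$ and $v(A,Y_t,t):=\EE[\dot Y_t\,|\,A,Y_t]$ define an Eulerian pair, which we call the \emph{projection} of $Y$. By uniform convexity,
\begin{equation}\label{gain}
\int L(v,x)\dd\mu(t)\le\EE L(\dot Y_t,Y_t)-\frac{c_L}2\,\EE|\dot Y_t-v(A,Y_t,t)|^2.
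\end{equation}

\begin{lemma}\label{translation}
Assume {\bf(A1)} and let $m$ be minimal. Then \eqref{Dbound} holds whenever $0<t_1<t_2<T$. Under {\bf(A2)}{\rm(ii)}, it also holds for $0=t_1<t_2<T$.
\end{lemma}

\begin{proof}
Let $0<s<\min\{1,T/2\}$. The constants below do not depend on $s$. Choose a Lipschitz function $\chi:[0,T]\to[0,1]$ with $\chi=1$ on $[t_1,t_2]$, $\chi(T)=0$ and, if $t_1>0$, $\chi(0)=0$. Let $(\mu,v)$ be the projection of
\[
Y_t:=X_t+\sqrt{2s}\,\chi(t)Z.
\]
By {\bf(A1)}(i) and Taylor's formula,
\begin{align*}
L(\alpha+\beta,x+z)\le{}& L(\alpha,x)+\partial_\alpha L(\alpha,x)\cdot\beta+\partial_xL(\alpha,x)\cdot z\\
&+C\big[|\beta|^2+(1+|\alpha|^2+|\beta|^2)|z|^2\big].
\end{align*}
As $Z$ is centered and independent of $X$, the linear terms have mean zero, and
\[
\EE L(\dot Y_t,Y_t)\le\EE L(\dot X_t,X_t)+Cs\,(1+\EE|\dot X_t|^2).
\]
We have $\F(\mu(t))\le\F(\rho(t))$ by \eqref{jensen}. On $(t_1,t_2)$ we have $Y_t=Y_{t,s}$ and $\dot Y_t=\dot X_t$. Thus \eqref{gain} gives
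\begin{equation}\label{Bbound}
\B(\mu,v)\le\E(m)+Cs-\frac{c_L}2\int_{t_1}^{t_2}D(t,s)\dd t.
\end{equation}
If $t_1>0$, then $\mu$ joins $m_0$ to $m_T$, and \eqref{Dbound} follows from \eqref{compare}.

If $t_1=0$, then $\mu$ starts at $P_sm_0$. We reach this measure along the heat flow and then run through $\mu$ slightly faster. With $\omega:=T/(T-s)$, define
\[
(\tilde\mu(t),\tilde v(t)):=
\begin{cases}
(P_tm_0,\,-\nabla\log P_tm_0^a),&0\le t\le s,\\
\big(\mu(\omega(t-s)),\,\omega\,v(\omega(t-s))\big),&s<t\le T.
\end{cases}
\]
The cost of the interval $[0,s]$ is at most $Cs(1+\I(m_0))+s\F(\rho_0)$. Moreover, $L(\omega\alpha,x)\le L(\alpha,x)+Cs(1+|\alpha|^2)$ and $\iint|v|^2\dd\mu\dd t\le\EE\int|\dot Y_t|^2\dd t\le C$. Since $L$ and $\F$ are non-negative and $\omega\ge1$, the cost of $[s,T]$ is at most $\B(\mu,v)+Cs$. So $(\tilde\mu,\tilde v)$ is an Eulerian pair joining $m_0$ to $m_T$, and \eqref{compare} gives $\E(m)\le\B(\mu,v)+Cs$. We conclude by \eqref{Bbound}.
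\end{proof}

For rough initial data we use a different perturbation, in which the variance of the noise grows linearly in time.

\begin{lemma}\label{entropy}
Assume {\bf(A1)} and {\bf(A2)}{\rm(i)}, and let $m$ be minimal. For every label $\theta$ and every $b\in(0,T)$,
\begin{equation}\label{entineq}
\Ent(m_b)-\hh(\theta\,|\,A,X_b)\le\Ent(m_0)-\hh(\theta\,|\,A,X_0)+\frac{d\,b}{T-b}+bT\|\Delta V\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
With the notation \eqref{rw}, set
\[
S(t,s):=\int\sum_k\int r^k\log r^k\dd y\dd\lambda(a)=\Ent(P_sm_t)-h(t,s).
\]
For fixed $s>0$, the sum over $k$ is bounded uniformly in $a$ and $t$. Let $r^k_0$ be the density of the measure $\mathbf P(\theta=k,X_0\in\cdot\,|\,A=a)$, which exists because $\Ent(m_0)<\infty$. The same expression with $r^k_0$ in place of $r^k$ equals
\[
S_0:=\Ent(m_0)-\hh(\theta\,|\,A,X_0).
\]
Fix $\delta>0$ and consider the curve
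\[
\mu(t):=P_{s(t)}m_t,\qquad
s(t):=\begin{cases}\delta t,&0\le t\le b,\\[2pt]
\delta b\,\big(\frac{T-t}{T-b}\big)^2,&b\le t\le T.\end{cases}
\]
It is narrowly continuous and joins $m_0$ to $m_T$. We construct a velocity $v$ for it.

\smallskip\noindent\emph{Step 1: the interval $[b,T]$.} Here $\sqrt{2s(t)}$ is affine, and we let $v$ be given by the projection of $X_t+\sqrt{2s(t)}Z$. Then
\begin{equation}\label{late}
\frac12\int_b^T\!\!\int|v|^2\dd\mu(t)\dd t\le\frac12\,\EE\int_b^T|\dot X_t|^2\dd t+\delta\,\frac{d\,b}{T-b}.
\end{equation}

\smallskip\noindent\emph{Step 2: the interval $(0,b]$.} Evaluate $r^k$ and $w^k$ at $(t,\delta t)$, and set $j^k:=w^k-\delta\nabla r^k$. By \eqref{two_eq}, $\frac{\mathrm d}{\mathrm dt}r^k+\dive j^k=0$. We take $v:=\sum_kj^k/r$. Expanding $|w^k|^2=|j^k+\delta\nabla r^k|^2$ and dropping the term in $\delta^2$, we find
\begin{align*}
\frac12\int\frac{|w^k|^2}{r^k}\dd y&\ge\frac12\int\frac{|j^k|^2}{r^k}\dd y+\delta\int j^k\cdot\nabla\log r^k\dd y\\
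&=\frac12\int\frac{|j^k|^2}{r^k}\dd y+\delta\,\frac{\mathrm d}{\mathrm dt}\int r^k\log r^k\dd y.
\end{align*}
By the Cauchy--Schwarz inequality, $r|v|^2\le\sum_k|j^k|^2/r^k$ and $\sum_k\int|w^k|^2/r^k\dd y\le\EE_a|\dot X_t|^2$. We sum over $k$ and integrate in $t$ and $a$. For $0<\tau<b$, this gives
\begin{equation}\label{early}
\frac12\int_\tau^b\!\!\int|v|^2\dd\mu(t)\dd t\le\frac12\,\EE\int_\tau^b|\dot X_t|^2\dd t+\delta\big[S(\tau,\delta\tau)-S(b,\delta b)\big].
\end{equation}

\smallskip\noindent\emph{Step 3: the limit $\tau\downarrow0$.} We use a standard regularization estimate for the entropy (cf.\ \cite{BGL}), whose proof we recall. Two Gaussian laws with means $x,x'$ and covariance $2sI_d$ have relative entropy $|x-x'|^2/(4s)$. By Jensen's inequality, every positive $\varphi\in C(\TT^d)$ therefore satisfies
\[
P_s(\log\varphi)(x)\le\log P_s\varphi(x')+\frac{\dist(x,x')^2}{4s}.
\]
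Take $\varphi=r^k(\tau,s,\cdot)$, $x=X_\tau$ and $x'=X_0$. Multiplying by $\one_{\theta=k}$ and applying $\EE_a$, we obtain
\[
\int\varphi\log\varphi\dd y\le\int r^k_0\log P_s\varphi\dd y+\frac1{4s}\,\EE_a\big[\one_{\theta=k}\dist(X_\tau,X_0)^2\big].
\]
The functions $P_s\varphi$ and $r^k_0$ have the same integral, so the first term on the right is at most $\int r_0^k\log r_0^k\dd y$. Since $\dist(X_\tau,X_0)^2\le\tau\int_0^\tau|\dot X_t|^2\dd t$, the choice $s=\delta\tau$ gives
\[
S(\tau,\delta\tau)\le S_0+\frac1{4\delta}\,\EE\int_0^\tau|\dot X_t|^2\dd t.
\]
The last term vanishes as $\tau\downarrow0$. Hence \eqref{early} holds with $\tau=0$ and with $S_0$ in place of $S(\tau,\delta\tau)$. In particular, $(\mu,v)$ is an Eulerian pair.

\smallskip\noindent\emph{Step 4: comparison.} For every $t$ we have $\F(\mu(t))\le\F(\rho(t))$ and $\int V\dd\mu(t)\le\int V\dd\rho(t)+\delta b\|\Delta V\|_\infty$. We insert these bounds, \eqref{late} and \eqref{early} in \eqref{compare}, and divide by $\delta$:
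\[
\Ent(P_{\delta b}m_b)-h(b,\delta b)=S(b,\delta b)\le S_0+\frac{d\,b}{T-b}+bT\|\Delta V\|_\infty.
\]
Let $\delta\downarrow0$. Lower semicontinuity of the entropy and \eqref{hlimit} give \eqref{entineq}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume {\bf(A1)} and let $m$ be a minimal plan, for instance a Lagrangian MFG equilibrium.\smallskip\\
{\rm(i)} For every $t\in(0,T)$, the path $X$ is $m$-almost surely a Borel function of $(A,X_t)$.\smallskip\\
{\rm(ii)} If {\bf(A2)} also holds, then $m$ is pure.
\end{theorem}

\begin{proof}
Fix $t\in(0,T)$. By Lemma \ref{translation} and Proposition \ref{criterion}, $X_{t'}$ is almost surely a function of $(A,X_t)$ for every rational $t'\in(0,T)$. Since the paths are continuous, (i) follows. Under {\bf(A2)}(ii), the same argument applies with $t=0$.

Assume now {\bf(A2)}(i), and let $\theta$ be a label. By (i), $\hh(\theta\,|\,A,X_b)=0$ for all $b\in(0,T)$. Lemma \ref{entropy} then gives
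\[
\hh(\theta\,|\,A,X_0)\le\Ent(m_0)-\Ent(m_b)+\frac{d\,b}{T-b}+bT\|\Delta V\|_\infty.
\]
As $b\downarrow0$, we have $m_b\to m_0$ narrowly, so $\liminf\Ent(m_b)\ge\Ent(m_0)$. Therefore $\hh(\theta\,|\,A,X_0)=0$. We apply this to the events $\{X\in B\}$, with $B$ in a countable basis of $\Gamma$, and conclude that $X$ is almost surely a function of $(A,X_0)$.
\end{proof}

\begin{corollary}\label{unique}
Under {\bf(A1)} and {\bf(A2)}, there is exactly one Lagrangian MFG equilibrium $m_*$, and it is induced by a Borel map $\gamma_*:\XX\to\Gamma$. Likewise, there is at most one minimal plan with a given terminal distribution $m_T$.
\end{corollary}

\begin{proof}
The functionals $\J$ and $\E$ are convex. The average of two equilibria, or of two minimal plans with the same $m_T$, is thus a minimal plan. By Theorem \ref{main} it is concentrated on the graph of a map over $(A,X_0)$. Both plans are then concentrated on this graph and have initial distribution $m_0$, so they coincide.
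\end{proof}

\begin{remark}
{\rm(i)} Some assumption on $m_0$ is needed for purity. If $m_0$ has an atom, then every pure plan has infinite energy. We do not know whether absolute continuity alone suffices, nor whether finite entropy suffices for every $L$ satisfying {\bf(A1)}.\smallskip\\
{\rm(ii)} In the proof of Theorem \ref{main}, the functional $\F\ge0$ enters only through \eqref{jensen}. The weaker inequality $\F(P_s\rho)\le\F(\rho)+Cs(1+\F(\rho))$, for $s\le1$, adds errors of order $s$ in Lemma \ref{translation} and of order $\delta b$ in Lemma \ref{entropy}. These are of the same order as the errors already present. The theorem therefore also holds for $\F(\rho)=\int c(x)F(\rho(x))\dd x$, with $c\in C^2(\TT^d)$ positive.
\end{remark}

\section{Convergence to the mean field game equilibrium}\label{sec_conv}

A standard convexity argument shows that the averaged Nash strategies accumulate at minimizers of $\J$. Corollary \ref{unique} turns this into convergence of the individual trajectories.

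\begin{theorem}\label{convergence}
Assume {\bf(A1)}, {\bf(A2)} and
\[
\eps_N\to0,\qquad\kappa_N\to\infty,\qquad\kappa_N\,\eps_N^{-d}N^{-1/2}\to0,\qquad\eta_N\to0.
\]
For each $N$, let $(m^{1,N},\dots,m^{N,N})$ be an $\eta_N$-Nash equilibrium. Then
\begin{equation}\label{strong}
\lim_{N\to\infty}\frac1N\sum_{i=1}^N\EE_{m^{i,N}}\int_0^T\big|\dot X_t-\dot\gamma_*^{A,X_0}(t)\big|^2\dd t=0,
\end{equation}
and $\bar m^N:=\frac1N\sum_im^{i,N}$ converges narrowly to $m_*$.
\end{theorem}

\begin{proof}
Let $\bar\rho^N(t)$ and $\rho_*(t)$ be the spatial marginals of $\bar m^N$ and $m_*$, and set $\F^N(\rho):=\int F_N(P_{\eps_N^2}\rho)\dd x$. We have $0\le\F^N\le\F$.

\smallskip\noindent\emph{Step 1: approximate minimality.} For each $y$, the quantity $P_{\eps_N^2}\mu^{N,i}_t(y)$ is an average of $N-1$ independent variables with values in $[0,C\eps_N^{-d}]$. Its mean differs from $P_{\eps_N^2}\bar\rho^N(t)(y)$ by at most $C\eps_N^{-d}/N$. Since $F_N'$ is $\kappa_N$-Lipschitz,
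\[
\sup_{i,x,t}\big|\EE f^N(x,\mu_t^{N,i})-f^N(x,\bar\rho^N(t))\big|\le C\kappa_N\eps_N^{-d}N^{-1/2}\to0.
\]
We test the Nash inequality of each player with $m_*$, use the independence of the players, and average over $i$. This gives
\[
\K(\bar m^N)\le\K(m_*)+\int_0^T\!\!\int f^N(x,\bar\rho^N(t))\dd\big(\rho_*(t)-\bar\rho^N(t)\big)(x)\dd t+o(1).
\]
By convexity of $F_N$ and symmetry of the heat kernel, the inner integral is at most $\F^N(\rho_*(t))-\F^N(\bar\rho^N(t))$. Hence
\begin{equation}\label{almostmin}
\K(\bar m^N)+\int_0^T\F^N(\bar\rho^N(t))\dd t\le\J(m_*)+o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: narrow convergence.} By \eqref{almostmin}, the kinetic energies of the $\bar m^N$ are bounded, so the sequence is tight. Let $m\in\A_{rel}$ be the limit of a subsequence, with spatial marginals $\rho(t)$. Since $F_N^*(\xi)=F^*(\xi)+\xi^2/(2\kappa_N)$, every $\phi\in C(\TT^d)$ satisfies
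\[
\F^N(\bar\rho^N(t))\ge\int P_{\eps_N^2}\phi\dd\bar\rho^N(t)-\int\Big(F^*(\phi)+\frac{\phi^2}{2\kappa_N}\Big)\dd x.
\]
By \eqref{dual}, $\liminf\F^N(\bar\rho^N(t))\ge\F(\rho(t))$ along the subsequence. Fatou's lemma, lower semicontinuity of $\K$ and \eqref{almostmin} give $\J(m)\le\J(m_*)$. Thus $m=m_*$ by Corollary \ref{unique}, and the whole sequence converges. Using \eqref{almostmin} again, we get
\begin{equation}\label{action}
\limsup_{N\to\infty}\EE_{\bar m^N}\int_0^TL(\dot X_t,X_t)\dd t\le\EE_{m_*}\int_0^TL(\dot X_t,X_t)\dd t.
\end{equation}

\smallskip\noindent\emph{Step 3: strong convergence.} By disintegration, we can realize on one probability space variables $(A,X^N)$ with laws $\bar m^N$ and with a common initial state $(A,X_0)$. Put $X^*:=\gamma_*^{A,X_0}$. Given $\delta>0$, Lusin's theorem provides a compact set $K\subseteq\XX$ with $m_0(K)>1-\delta$ on which $\gamma_*$ is continuous. The set
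\[
\big\{(a,\gamma)\;\big|\;(a,\gamma(0))\in K,\ d_\infty(\gamma,\gamma_*^{a,\gamma(0)})\ge\delta\big\}
\]
is closed and $m_*$-negligible, so its $\bar m^N$-measure tends to zero. It follows that $d_\infty(X^N,X^*)\to0$ in probability.

If $d_\infty(X^N,X^*)<1/2$, then $|\int_0^t(\dot X^N_\tau-\dot X^*_\tau)\dd\tau|=\dist(X^N_t,X^*_t)$, because the two paths start at the same point. These primitives therefore tend to zero in probability. The velocities are bounded in $L^2(\mathrm d\mathbf P\otimes\mathrm dt)$, so $\dot X^N\to\dot X^*$ weakly in this space. Finally,
\[
\frac{c_L}2|\dot X^N-\dot X^*|^2\le L(\dot X^N,X^N)-L(\dot X^*,X^N)-\partial_\alpha L(\dot X^*,X^N)\cdot(\dot X^N-\dot X^*).
\]
By dominated convergence, $L(\dot X^*,X^N)\to L(\dot X^*,X^*)$ in $L^1$ and $\partial_\alpha L(\dot X^*,X^N)\to\partial_\alpha L(\dot X^*,X^*)$ in $L^2$. Integrating and using \eqref{action}, we obtain \eqref{strong}.
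\end{proof}

\section{The first order Mean Field Game system}\label{sec_pde}

\subsection{The flow of a weak solution}

Let $H(\xi,x):=\sup_\alpha\{-\xi\cdot\alpha-L(\alpha,x)\}$. For a single population and $f=F'$, the MFG system reads
\[
\left.\begin{array}{l}
-\partial_tu+H(\nabla u,x)=f(\rho(x,t))\quad\text{in }\TT^d\times(0,T),\\[4pt]
\partial_t\rho-\dive\big(\partial_\xi H(\nabla u,x)\rho\big)=0\quad\text{in }\TT^d\times(0,T),\\[4pt]
u(\cdot,T)=g,\qquad\rho(0)=\rho_0.
\end{array}\right\}\tag{$MFG$}
\]
It is the optimality system of the problem
\begin{equation}\label{eulerian}
\min\Big\{\B(\mu,v)+\int g\dd\mu(T)\;\Big|\;(\mu,v)\text{ is an Eulerian pair},\ \mu(0)=m_0\Big\}.
\end{equation}
More precisely, under the assumptions of \cite{CG}, every weak solution $(u,\rho)$ of $(MFG)$ gives a minimizer $(\rho,-\partial_\xi H(\nabla u,\cdot))$ of \eqref{eulerian}. For the density constraint, the system contains an additional pressure, see \cite{CMS}. We state the next result directly for minimizers.

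\begin{theorem}\label{flow}
Assume {\bf(A1)} and {\bf(A2)}. Problem \eqref{eulerian} has a unique solution $(\mu,v)$, the field $v$ being unique $\mu(t)\dd t$-almost everywhere. Moreover:\smallskip\\
{\rm(i)} For $m_0$-a.e.\ $(a,x)$, the path $\gamma_*^{a,x}$ solves $\dot\gamma(t)=v(a,\gamma(t),t)$ for a.e.\ $t$, with $\gamma(0)=x$.\smallskip\\
{\rm(ii)} The maps $\Phi_t(a,x):=(a,\gamma_*^{a,x}(t))$ satisfy $\mu(t)=\Phi_t\sharp m_0$. For each $t<T$, $\Phi_t$ is injective on a set of full $m_0$-measure.\smallskip\\
{\rm(iii)} Let $\nu$ be a narrowly continuous solution of $\partial_t\nu+\dive(v\nu)=0$ such that $0\le\nu(t)\le C\mu(t)$ for some $C$ and all $t$. Then $\nu(t)=\Phi_t\sharp\nu(0)$ for all $t$.
\end{theorem}

\begin{proof}
Lifting preserves the cost and projecting does not increase it. So the minimum in \eqref{eulerian} is attained and equals $\J(m_*)$. Every lift of a solution is an equilibrium, and hence equals $m_*$. This proves uniqueness, (i), and the formula for $\mu(t)$. Injectivity follows from Theorem \ref{main}(i), since $X_0$ is a function of $(A,X_t)$.

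For (iii), we may assume that $C=1$. The curves $\nu$ and $\mu-\nu$ are non-negative solutions of the continuity equation with velocity $v$, and each has constant mass. Let $m'$ and $m''$ be lifts of these curves. Then $m'+m''$ is a lift of $(\mu,v)$, so it equals $m_*$. Hence $m'$ is concentrated on the graph of $\gamma_*$, and $\nu(t)=\Phi_t\sharp\nu(0)$.
\end{proof}

\subsection{Incompressible flows}

Take $L=\frac12|\alpha|^2$ and let $F$ be the convex indicator function of $\{1\}$. A plan then has finite energy exactly when $X_t$ is uniformly distributed for all $t$.

Brenier's \emph{multiphase problem} \cite{B97,B99} is to minimize $\B$ among Eulerian pairs with $\mu(0)=m_0$ and $\mu(T)$ prescribed, each type being a phase. A \emph{minimizing generalized incompressible flow} \cite{B89,AF} is a law on $\Gamma$ with uniform time marginals which minimizes the mean action, the law of $(X_0,X_T)$ being prescribed.

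\begin{corollary}\label{euler}
The following statements hold on $\TT^d$, for every $d\ge1$.\smallskip\\
{\rm(i)} If $\Ent(m_0)<\infty$, in particular if there are finitely many phases, then the multiphase problem has at most one minimizer of finite action. In this minimizer each phase is transported by a map.\smallskip\\
{\rm(ii)} Consider a minimizing generalized incompressible flow of finite action, and let $t\in(0,T)$. Then the path $X$ is almost surely a function of $(X_0,X_t)$. The restriction of the flow to $[0,t]$ is the only minimizer on that interval with the same law of $(X_0,X_t)$.
\end{corollary}

\begin{proof}
A lift of a multiphase minimizer is a minimal plan, so (i) follows from Theorem \ref{main} and Corollary \ref{unique}. With finitely many phases, incompressibility gives $m_0^a\le1/\lambda(\{a\})$, so the entropy is finite.

For (ii), take $A=\iota(X_0)$, where $\iota:\TT^d\to[0,1]$ is a Borel injection. Prescribing $m_T$ then amounts to prescribing the law of $(X_0,X_T)$. The flow is thus a minimal plan $m$, and Theorem \ref{main}(i) gives the first claim.

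Consider now an incompressible flow on $[0,t]$ with the same law of $(X_0,X_t)$, whose action does not exceed that of the restriction of $m$. Extend it to $[t,T]$ using the conditional law under $m$ of $X|_{[t,T]}$ given $(X_0,X_t)$. The resulting flow $m'$ is incompressible, has the same law of $(X_0,X_T)$, and has no larger action. So $(m+m')/2$ is minimizing, and it is concentrated on a graph over $(X_0,X_t)$. As $(X_0,X_t)$ has the same law under $m$ and $m'$, we conclude that $m'=m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Am} L. Ambrosio. Transport equation and Cauchy problem for $BV$ vector fields. \emph{Invent. Math.} 158, 2004.

\bibitem{AF} L. Ambrosio and A. Figalli. Geodesics in the space of measure-preserving maps and plans. \emph{Arch. Ration. Mech. Anal.} 194, 2009.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient flows in metric spaces and in the space of probability measures}. Birkh\"auser, second edition, 2008.

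\bibitem{BM} A. Baradat and L. Monsaingeon. Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport. \emph{Arch. Ration. Mech. Anal.} 235, 2020.

\bibitem{BCS} J.-D. Benamou, G. Carlier and F. Santambrogio. Variational mean field games. In \emph{Active Particles, Vol. 1}. Birkh\"auser, 2017.

\bibitem{BGL} S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80, 2001.

\bibitem{B89} Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \emph{J. Amer. Math. Soc.} 2, 1989.

\bibitem{B91} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.

\bibitem{B97} Y. Brenier. A homogenized model for vortex sheets. \emph{Arch. Ration. Mech. Anal.} 138, 1997.

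\bibitem{B99} Y. Brenier. Minimal geodesics on groups of volume-preserving maps and generalized solutions of the Euler equations. \emph{Comm. Pure Appl. Math.} 52, 1999.

\bibitem{BN} A. Bressan and K. T. Nguyen. Generic properties of first order mean field games. arXiv:2210.14643.

\bibitem{C15} P. Cardaliaguet. Weak solutions for first order mean field games with local coupling. In \emph{Analysis and Geometry in Control Theory and its Applications}. Springer, 2015.

\bibitem{C17} P. Cardaliaguet. The convergence problem in mean field games with a local coupling. arXiv:1610.06410.

\bibitem{CG} P. Cardaliaguet and P. J. Graber. Mean field games systems of first order. \emph{ESAIM Control Optim. Calc. Var.} 21, 2015.

\bibitem{CMS} P. Cardaliaguet, A. R. M\'esz\'aros and F. Santambrogio. First order mean field games with density constraints: pressure equals price. \emph{SIAM J. Control Optim.} 54, 2016.

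\bibitem{CMP} P. Cardaliaguet, S. Mu\~noz and A. Porretta. Free boundary regularity and support propagation in mean field games and optimal transport. arXiv:2308.00314.

\bibitem{DS} S. Daneri and G. Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.} 40, 2008.

\bibitem{DL} R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 1989.

\bibitem{FS} M. Fischer and F. J. Silva. On the asymptotic nature of first order mean field games. arXiv:1903.03602.

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros. Sobolev regularity for first order mean field games. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35, 2018.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.

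\bibitem{LM} H. J. Lam and A. R. M\'esz\'aros. Distributed equilibria for $N$-player differential games with interaction through controls: existence, uniqueness and large $N$ limit. arXiv:2603.29707.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{La} H. Lavenant. Time-convexity of the entropy in the multiphasic formulation of the incompressible Euler equation. \emph{Calc. Var. Partial Differential Equations} 56, 2017.

\bibitem{Mu} S. Mu\~noz. Classical and weak solutions to local first-order mean field games through elliptic regularity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 39, 2022.

\bibitem{Po} A. Porretta. Regularizing effects of the entropy functional in optimal transport and planning problems. \emph{J. Funct. Anal.} 284, 2023.

\bibitem{RS} T. Rajala and K.-T. Sturm. Non-branching geodesics and optimal maps in strong $CD(K,\infty)$-spaces. \emph{Calc. Var. Partial Differential Equations} 50, 2014.

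\end{thebibliography}

\end{document}
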